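# CONSTRAINED MAXIMUM LIKELIHOOD IN REPRODUCING KERNEL SPACES: A SHORT PROOF OF EPI-CONSISTENCY UNDER DOMINATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the epi-consistency and Mosco-epi-consistency of constrained maximum likelihood density estimation, in a corrected form of the theorem of Dong and Wets. The densities belong to a separable reproducing kernel Hilbert space, and their logarithms have a summable majorant, locally or on bounded sets. One argument handles closed and weakly closed constraint sets, using only the Cauchy–Schwarz inequality, the scalar strong law and monotone convergence. A correction is unavoidable: three of the four cases of the published theorem are false. The fourth is obtained as stated. For closed convex constraint sets containing a density with summable logarithm, our majorant condition is also necessary.

**Key Words:** constrained maximum likelihood, epi-convergence, Mosco-epi-convergence, reproducing kernel, domination.

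&nbsp;

A density is to be estimated from observations $\xi^1,\dots,\xi^\nu$ by maximizing the likelihood over a subset $S$ of a Hilbert space, where $S$ expresses what is known beforehand. The main theorem of Dong and Wets [7] asserts that these optimization problems converge almost surely to the corresponding problem for the true distribution. It comes in a version for the norm topology [7, theorem 7.9] and a Mosco version [7, theorem 7.12]. Each is derived from its own law of large numbers for random lower semicontinuous (lsc) functions.

In a reproducing kernel space, both of those laws can be bypassed. The space provides explicit functions $w_n\downarrow0$ such that a sequence $h^\nu$ converging weakly to $h$ eventually satisfies

$$h^\nu\ \le\ g+\rho w_n\ \le\ h+2\rho w_n ,$$

with $\rho$ an integer and $g$ taken from a fixed countable set. There are only countably many middle terms, so the ordinary strong law applies to all of them at once. This is the main step of the proof, and it serves both topologies.

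The theorem cannot be proved exactly as printed. Each version offers two alternative sets of hypotheses, and only one of the four resulting statements is true. We prove that one as it stands. The other three are proved after adding the condition that the argument in [7] uses without establishing it.

The statements are laid out in §1, and earlier proofs are discussed in §2. Section 3 contains the proof. Section 4 shows that the corrections are needed. An appendix, not used in §3, treats spaces without a reproducing kernel and the two abstract laws quoted in [7].

## 1. Epi-consistency

Let $\xi^1,\xi^2,\dots$ be pairwise independent, with a common distribution $P$ that has density $h^0$ on a Borel set $\Xi\subset\mathbb R^d$. Write

$$E\varphi=\int_\Xi\varphi\,dP,\qquad E^\nu\varphi=\frac1\nu\sum_{i=1}^\nu\varphi(\xi^i).$$

"Summable" refers to $P$. The one probabilistic result needed in §3 is the following.

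**Strong law** (Etemadi [8]). *If $\varphi:\Xi\to[-\infty,\infty]$ is measurable, and its positive or its negative part is summable, then $E^\nu\varphi\to E\varphi$ almost surely.*

Etemadi's statement is for summable $\varphi$. An infinite mean is handled by truncating $\varphi$ and using monotone convergence.

Let $(H,|\cdot|)$ be a separable Hilbert space of real-valued Borel functions on $\Xi$. It is a *reproducing kernel space* if $h\mapsto h(\xi)$ is continuous for every $\xi$. In [7] the feasible set is

$$S=\Big\{h\in A\ \Big|\ \int_\Xi h(\xi)\,d\xi=1,\ h\ge0\ \ P\text{-a.s.}\Big\},$$

where $A\subset H$ describes the prior information. Unless stated otherwise, we allow any $S\subset H$. Put $\ln t=-\infty$ for $t\le0$. The empirical and limit objectives are

$$E^\nu L(h)=-E^\nu\ln h,\qquad EL(h)=-E\ln h\qquad(h\in S),$$

and both equal $\infty$ off $S$. As in [7], $EL(h)=\infty$ if the integral has the form $\infty-\infty$.

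**Definition 1.1.** Functions $F^\nu$ *epi-converge* to $F$ if, for every $h$,

$$\liminf_\nu F^\nu(h^\nu)\ge F(h)\quad\text{for all } h^\nu\to h, \tag{1.1}$$

$$\limsup_\nu F^\nu(h^\nu)\le F(h)\quad\text{for some } h^\nu\to h. \tag{1.2}$$

They *Mosco-epi-converge* if (1.1) also holds for all weakly convergent sequences. The estimation problems are *(Mosco-)epi-consistent* if, almost surely, $E^\nu L$ (Mosco-)epi-converges to $EL$.

**Definition 1.2.** A set $V\subset H$ is *dominated* if there is a measurable $M:\Xi\to[1,\infty]$ with $E\ln M<\infty$ such that $h\le M$ on $\Xi$ for all $h\in V$.

Theorem 7.9 of [7] claims epi-consistency for closed $S$. Theorem 7.12 claims Mosco-epi-consistency for closed convex $S$, subject also to a feasibility condition that we shall not need. Their alternative hypotheses fare as follows.

| Hypothesis in [7] | As printed | Proved here |
|---|---|---|
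| 7.12(a): reproducing kernel, $\sup_{h\in S}h$ summable | true | as printed |
| 7.9, first case: reproducing kernel, $\Xi$ bounded | false (example 4.2) | for any $\Xi$, if $S$ is locally dominated |
| 7.9, second case, and 7.12(b): $\lvert h\rvert\ge\varepsilon$ and $\lvert h\rvert_\infty\le\kappa$ on $S$ | false (example 4.3) | if $H$ has a reproducing kernel (§3), or just if almost all evaluations are continuous on $S$ (appendix) |

The added conditions match two gaps in [7]. First, the law of large numbers invoked there requires one minorant of $-\ln h$ valid on a whole neighborhood, which is local domination. The minorant supplied, $1-h$, varies with $h$. Second, lemma 7.4 of [7] infers continuity of evaluations on $S$ from a bound $|h(\xi)|\le c|h|$ for $h\in S$. That inference would need the bound for differences of elements of $S$.

## 2. Relation to the literature

Dong and Wets first show that the loss is a random lsc function. For the norm topology they then apply the law of Artstein and Wets [1], which they reprove through a recursive Lipschitz approximation. For the Mosco version they quote a law of Attouch and Wets [2] for convex integrands. Related laws are due to Hess [10], who also uses Lipschitz approximations, and to King and Wets [11], who apply a law for random sets to the epigraphs of conjugate functions.

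The shortest earlier route we know goes back to Wald [16]. It takes infima of the integrand over countably many neighborhoods, as in Korf and Wets [12] and Royset and Wets [15]. One shows that these infima are measurable, applies a scalar limit theorem to them, and shrinks the neighborhoods. Weak convergence needs an additional step. For example, Milz and Surowiec [13] compose with a completely continuous operator, and Gach and Pötscher [9] use the compact embedding of Sobolev spaces on a bounded interval.

The proof in §3 forms no infima over neighborhoods, so their measurability never arises. It needs no random lsc functions, regularization, duality or compactness, and no separate step for the weak topology. Lemma 3.1 takes the place of all of these.

Several ideas are borrowed. Combining one-sided bounds with the strong law and monotone convergence is Wald's scheme. Enclosing a class of functions by fixed ones is the bracketing method of Blum [3] and DeHardt [6]. Splitting an orthonormal expansion into a head and a tail is standard in the theory of reproducing kernels. The proof of (1.2) is the one in [1, 7]. Domination conditions are classical, see Perlman [14] and Zaman [18]. Comparing likelihoods near a reference density, as in §4, is in the spirit of Wang [17]. What we have not found elsewhere is the proof of (1.1) by the explicit majorants below, and the results of §4.

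## 3. Consistency

In this section $H$ is a separable reproducing kernel space, with a finite or infinite orthonormal basis $e_1,e_2,\dots$. Define the Borel functions

$$k_n=\Big(\sum_{j>n}e_j^2\Big)^{1/2}\quad(n\ge0),\qquad\qquad w_n=\frac{k_0}{n}+k_n\quad(n\ge1).$$

By Parseval's identity, $k_0(\xi)$ is the norm of the evaluation at $\xi$, and so is finite. Hence $w_n\downarrow0$ at every point of $\Xi$.

**Lemma 3.1.** *Let $h^\nu\to h$ weakly, $\rho\ge1+\sup_\nu|h^\nu-h|$, and $|g-h|<1/n$. Then for all large $\nu$,*

$$h^\nu\le g+\rho w_n\le h+2\rho w_n\quad\text{on }\Xi .$$

**Proof.** Let $\Pi_n$ be the orthogonal projection on the span of the $e_j$ with $j\le n$. By Cauchy–Schwarz, every $u\in H$ satisfies

$$u\le|\Pi_nu|\,k_0+|u|\,k_n\quad\text{on }\Xi.$$

For $u=h^\nu-g$ we have $|u|\le\rho$ and $|\Pi_nu|\to|\Pi_n(h-g)|<1/n$. This gives the first inequality. The second follows from $g-h\le|g-h|\,k_0\le w_n$. □

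**Theorem 3.2** (epi-consistency and Mosco-epi-consistency). *Let $H$ be a separable reproducing kernel space and $S\subset H$.*

*(a) If $S$ is closed, and each of its points has a dominated neighborhood relative to $S$, then almost surely $E^\nu L$ epi-converges to $EL$.*

*(b) If $S$ is weakly sequentially closed (for instance, closed and convex), and its bounded subsets are dominated, then almost surely $E^\nu L$ Mosco-epi-converges to $EL$.*

**Proof.** Cover $S$ by dominated subsets $V_1,V_2,\dots$ with majorants $M_1,M_2,\dots$. In case (a), separability lets us take them open relative to $S$. In case (b), take $V_m=\{h\in S\mid |h|\le m\}$. In particular, $EL>-\infty$.

Since $H\times[-\infty,\infty]$ is separable and metrizable, there is a countable $D\subset S$ such that the points $(g,EL(g))$, $g\in D$, are dense in the graph of $EL$ over $S$. Almost surely, the strong law holds for all of the countably many functions

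$$\ln g,\qquad \ln\min(g+\rho w_n,\,M_m)\qquad(g\in D;\ \rho,n,m\in\mathbb N).$$

Fix such a sample.

*Condition (1.1).* Let $h^\nu\to h$, strongly in case (a) and weakly in case (b). Discard the terms outside $S$, for which $E^\nu L(h^\nu)=\infty$. If finitely many remain, there is nothing to prove. Otherwise $h\in S$, and the remaining terms eventually lie in one $V_m$. Choose an integer $\rho$ as in lemma 3.1. Given $n$, choose $g\in D$ with $|g-h|<1/n$. Then, along the remaining indices,

$$\limsup_\nu E^\nu\ln h^\nu\ \le\ E\ln\min(g+\rho w_n,M_m)\ \le\ E\ln\min(h+2\rho w_n,M_m).$$

The last integrand is at most the summable function $\ln M_m$, and it decreases to $\ln\min(h,M_m)\le\ln h$ as $n\to\infty$. Monotone convergence gives $\limsup_\nu E^\nu\ln h^\nu\le E\ln h$, which is (1.1).

*Condition (1.2).* We may assume $EL(h)<\infty$. Choose $g_i\in D$ with $g_i\to h$ and $EL(g_i)<EL(h)+1/i$. There are $\nu_1<\nu_2<\cdots$ such that $E^\nu L(g_i)<EL(h)+1/i$ for all $\nu\ge\nu_i$. Set $h^\nu=g_i$ for $\nu_i\le\nu<\nu_{i+1}$. □

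**Remark 3.3.** All bounded subsets of $S$ are dominated in each of the following situations.

(i) *The function $\sup_{h\in S}h$ is summable.* Take $M=\max(1,\sup_{h\in S}h)$ and use $\ln M\le M$. Thus theorem 3.2(b) contains [7, theorem 7.12(a)].

(ii) *$E\ln\max(1,k_0)<\infty$.* Use $h\le|h|\,k_0$. If every member of $H$ is a bounded function, then $k_0$ is bounded, by the uniform boundedness principle. This covers spaces of continuous functions on a compact $\Xi$, and the Sobolev spaces $H^p$ and $H^p_0$, $p\ge1$, of an interval.

(iii) *$|h|_\infty\le\kappa$ for all $h\in S$.* Off a single $P$-null set, $h(\xi)\le\kappa$ holds for all $h$ in a countable dense subset of $S$, and hence by continuity for all $h\in S$. Let $M=\infty$ on that null set and $M=\max(1,\kappa)$ elsewhere. □

The consequences for the estimators follow in the usual way. For a density $h$, let $K(h,h^0)=E\ln(h^0/h)$ be the Kullback–Leibler discrepancy. It is nonnegative, and it vanishes only if $h=h^0$ almost everywhere.

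**Corollary 3.4** (consistency). *Under the hypotheses of theorem 3.2(a) or (b), the following holds almost surely. If $\hat h^\nu$ minimizes $E^\nu L$, then every subsequential limit $h^\infty$ of $\{\hat h^\nu\}$, strong in case (a) and weak in case (b), minimizes $EL$. If moreover $EL\not\equiv\infty$, then:*

*(i) in case (b) with $S$ bounded, such $\hat h^\nu\in S$ and $h^\infty$ exist;*

*(ii) if $S$ is convex, any two minimizers of $EL$ agree $P$-a.s.;*

*(iii) if $S$ consists of densities, $h^\infty$ minimizes $K(\cdot,h^0)$ over $S$, and $h^\infty=h^0$ almost everywhere when $h^0\in S$.*

**Proof.** Condition (1.1) passes to subsequences, by filling the gaps with the limit. Let $\hat h^{\nu_j}\to h^\infty$. For any $h$, with $h^\nu$ as in (1.2),

$$EL(h^\infty)\le\liminf_jE^{\nu_j}L(\hat h^{\nu_j})\le\limsup_\nu E^\nu L(h^\nu)\le EL(h).$$

In (i), $S$ is weakly sequentially compact and $E^\nu L$ is weakly continuous on it. In (ii), two minimizers that differ with positive probability would have a strictly better midpoint, since $\ln$ is strictly concave.

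In (iii), $\ln h^\infty$ is summable and $E(h^\infty/h^0)\le1$. The $P$-a.s. inequality $\ln h^0\ge\ln h^\infty+1-h^\infty/h^0$ then shows that $\ln h^0$ has a summable negative part. Hence $K(h,h^0)=E\ln h^0+EL(h)$ on $S$, and $h^\infty$ minimizes it. If $h^0\in S$, the minimum is $0$. □

## 4. The hypotheses: two examples

For convex constraints, no weaker condition can replace domination.

**Proposition 4.1** (necessity). *Let $H$ be a separable reproducing kernel space. Let $S$ be a closed convex set of $P$-a.s. nonnegative functions, containing some $h_*$ with $\ln h_*$ summable. The following are equivalent:*

*(i) the bounded subsets of $S$ are dominated;*

*(ii) the problems are Mosco-epi-consistent;*

*(iii) the problems are epi-consistent.*

**Proof.** Theorem 3.2 gives (i) ⇒ (ii), and (ii) ⇒ (iii) is immediate.

Suppose that a bounded $V\subset S$ is not dominated, and let $M=\sup_{h\in V}h$. This function is finite. It is Borel, because the supremum can be taken over a countable dense subset of $V$. Since $E\ln\max(1,M)=\infty$, we have $\sum_\nu P(\ln M>m\nu)=\infty$ for every $m\in\mathbb N$. Among pairwise independent events whose probabilities have an infinite sum, infinitely many occur almost surely [5, theorem 4.2.5]. Therefore

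$$\limsup_\nu\ \nu^{-1}\ln M(\xi^\nu)=\infty\quad\text{almost surely.} \tag{4.1}$$

Almost surely we also have $E^\nu\ln h_*\to E\ln h_*$, and, by the density argument of remark 3.3(iii), all members of $S$ are nonnegative at all sample points.

Choose $g^\nu\in V$ with $g^\nu(\xi^\nu)\ge M(\xi^\nu)/2$, and let $h^\nu=(1-1/\nu)h_*+g^\nu/\nu$. Then $h^\nu\in S$ and $h^\nu\to h_*$ strongly. For $\nu\ge2$,

$$E^\nu\ln h^\nu\ \ge\ \frac{\nu-1}{\nu}\Big[\ln\Big(1-\frac1\nu\Big)+E^{\nu-1}\ln h_*\Big]+\frac1\nu\ln\frac{M(\xi^\nu)}{2\nu}.$$

The first term has a finite limit, and by (4.1) the second has upper limit $\infty$. So (1.1) fails at $h_*$ almost surely. □

In both examples below, $\Xi=[0,1]$ and $P$ is uniform. The set $S$ is closed and convex and contains the true density $h^0\equiv1$.

**Example 4.2.** *A reproducing kernel and a bounded support do not suffice.* Partition $[0,1]$ into Borel sets $I_j$, $j\ge2$, of measure $p_j=c/(j\ln^2j)$, where $c$ is the normalizing constant. Let $H$ consist of the square summable functions that are constant on each $I_j$, with the $\mathcal L^2$-norm. It is a reproducing kernel space, since $|h(\xi)|\le p_j^{-1/2}|h|$ on $I_j$.

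Let $S$ be the set of all densities in $H$. It contains the functions

$$g_j=p_j^{-1/2}\,\mathbf 1_{I_j}+1-p_j^{1/2},$$

which have norm at most $2$. Any common majorant $M\ge1$ of the $g_j$ satisfies

$$E\ln M\ge\tfrac12\sum_jp_j\ln(1/p_j)=\infty.$$

By proposition 4.1 the problems are not epi-consistent, contrary to the first case of [7, theorem 7.9]. □

**Example 4.3.** *Uniform bounds do not suffice.* Let $H$ be $\mathcal L^2[0,1]$, realized as a linear space of Borel functions that contains the continuous ones. To obtain it, extend a Hamel basis of $C[0,1]$ to one of $\mathcal L^2$ and choose a real-valued Borel representative of each added vector. Let

$$S=\Big\{h\in H\ \Big|\ \int_0^1h(\xi)\,d\xi=1,\ \ \tfrac12\le h\le2\ \text{ a.e.}\Big\}.$$

On $S$ we have $|h|\ge1$ and $|h|_\infty\le2$. For any sample, put

$$b_\nu(\xi)=\max\Big(0,\ 1-\nu^2\min_{i\le\nu}|\xi-\xi^i|\Big),\qquad \beta_\nu=\int_0^1b_\nu(\xi)\,d\xi\le\frac1\nu,\qquad h^\nu=\frac{1+b_\nu}{1+\beta_\nu}.$$

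Then $h^\nu\in S$ and $h^\nu\to h^0$ strongly, but

$$E^\nu L(h^\nu)=-\ln\frac2{1+\beta_\nu}\ \longrightarrow\ -\ln2<0=EL(h^0).$$

So (1.1) fails for every sample. This refutes the second case of [7, theorem 7.9], as well as [7, theorem 7.12(b)]. □

## A. Appendix

Without a reproducing kernel the functions $w_n$ are unavailable, and we return to Wald's infima. Part (a) below is the known argument [12, 15, 16], and no novelty is claimed for it. We include it to complete the table in §1, and because the Mosco law follows from it directly.

Let $\mathcal A$ be the $P$-completion of the Borel field of $\Xi$. For $f:\Xi\times X\to[-\infty,\infty]$ and $U\subset X$, write $f_U=\inf_{x\in U}f(\cdot,x)$. Call $U$ *minorized* if the negative part of $f_U$ is summable.

**Theorem A.1.** *Let $X$ be a separable metric space. Suppose that each $f(\xi,\cdot)$ is lsc, and that $f_U$ is $\mathcal A$-measurable for every Borel set $U$.*

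*(a) If every point has a minorized open neighborhood, then almost surely $E^\nu f$ epi-converges to $Ef$.*

*(b) If $X$ is a Hilbert space, each $f(\xi,\cdot)$ is weakly sequentially lsc, and all balls are minorized, then almost surely $E^\nu f$ Mosco-epi-converges to $Ef$.*

**Proof.** (a) Take a countable base of minorized open sets, and a countable $D\subset X$ such that the points $(g,Ef(g))$, $g\in D$, are dense in the graph of $Ef$. Almost surely, for all $U$ in the base and all $g\in D$, no $f_U(\xi^i)$ equals $-\infty$, and the strong law holds for $f_U$ and $f(\cdot,g)$.

Given $x^\nu\to x$, choose base sets $U_1\supset U_2\supset\cdots$ containing $x$, with diameters tending to $0$. By lower semicontinuity, $f_{U_n}\uparrow f(\cdot,x)$. Hence

$$\liminf_\nu E^\nu f(x^\nu)\ge Ef_{U_n}\uparrow Ef(x).$$

Condition (1.2) is obtained from $D$ exactly as in theorem 3.2.

(b) In the weak topology, each ball $\{|x|\le m\}$, $m\in\mathbb N$, is compact and metrizable, and its Borel sets are Borel in $X$. Every weakly convergent sequence lies, with its limit, in one of these balls. Applying (a) to each of them gives (1.1) for weak convergence. Applying (a) to $X$ gives (1.2). □

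**Remark A.2.** Let $H$ be any separable Hilbert space of Borel functions, and let $S$ be closed with $|h|_\infty\le\kappa$ on $S$. Suppose that, for all $\xi$ in a set of probability one, $h\mapsto h(\xi)$ is continuous on $S$. Restrict $\Xi$ to that set, and let $f(\xi,h)=-\ln h(\xi)$ for $h\in S$ and $f(\xi,h)=\infty$ otherwise.

Then $f(\xi,\cdot)$ is lsc. Each $f_U$ is an infimum over a countable dense subset of $U\cap S$, so it is measurable and almost surely at least $-\ln\kappa$. Part (a) gives epi-consistency. If $S$ is convex, then $f(\xi,\cdot)$ is convex and lsc, hence weakly lsc, and part (b) gives Mosco-epi-consistency. This proves the last row of the table in §1. □

**Remark A.3.** Let $X$ be Polish with Borel field $\mathcal B$, and let $f$ be $\mathcal A\otimes\mathcal B$-measurable. The projection theorem [4, theorem III.23] states that every set in $\mathcal A\otimes\mathcal B$ projects onto a set in $\mathcal A$. Since $\{f_U<t\}$ is the projection of $\{f<t\}\cap(\Xi\times U)$, each $f_U$ is measurable. Thus part (a) contains theorems 7.1 and A.4 of [7]. Part (b) contains theorem 7.2 of [7], because convex lsc functions are weakly lsc and the quadratic minorant assumed there makes every ball minorized. □
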